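\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\title{A Staircase Law for Inexact Direct Search\\ in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilevel optimization (BO) problems whose true objective is a Lipschitz function of $n$ variables, evaluated up to an error $\eta$ caused by an inexact lower-level oracle. Existing schemes tune their radius to $\eta$. We determine how many oracle calls it costs to do without this knowledge, and how many it costs to never accept a worse point, as in direct search. The two costs obey the same law, and their exponent is a step function of the accuracy. If $2q\eta<\epsilon^2<2(q+1)\eta$ for an integer $1\le q\le n$, then $\epsilon^{-n/q+\OO(1)}$ calls are necessary and sufficient to find an $(\epsilon,\epsilon)$-Goldstein stationary point, randomization being allowed. The upper bound is attained by a direct-search scheme whose search step is a Metropolis walk on rounded objective values. With polynomially many calls, the best accuracy attainable without knowing $\eta$ has order $n^{1/2}\sqrt{\eta}$, whereas $n^{1/4}\sqrt{\eta}$ is attainable when $\eta$ is known.
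\end{abstract}

\section{Introduction}

Bilevel models arise in hyperparameter tuning, pricing and network design, where evaluating a single decision requires solving an inner optimization problem. We study the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x):=f(x,y(x)),\qquad \{y(x)\}=\arg\min_{z\in Z}g(x,z),
\end{equation}
where $Z\subset\R^{n_y}$ and the true objective $F$ is Lipschitz, but possibly nonsmooth and nonconvex. The lower level is accessible only through a blackbox oracle $\tilde y(x)$ of fixed accuracy $\varepsilon$. If $f$ is $L_f$-Lipschitz in $y$, the values of $F$ are thus known up to $\eta=L_f\varepsilon$.

Direct search in this setting was introduced by Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{DKRZ}. Their scheme keeps the stepsize above a threshold $\alpha_{\min}$ and polls a dense sequence of directions. Its limit is $(\delta,\epsilon)$-Goldstein stationary with $\delta=\alpha_{\min}$ and $\delta\epsilon=4\eta+c\alpha_{\min}^2$, where $c$ is the sufficient decrease coefficient. Taking $\alpha_{\min}$ proportional to $\sqrt\eta$ makes both $\delta$ and $\epsilon$ of order $\sqrt\eta$.

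This choice requires $\eta$, which is seldom available: a lower-level solver reports a residual, not its distance from the solution. A threshold that is too large wastes the accuracy of a good oracle, and one that is too small voids the guarantee. One can avoid the choice by polling fine nets on spheres of many radii, at a cost of roughly $\epsilon^{-n}$ calls per sphere. We ask how much of this cost is unavoidable. The answer also gives the optimal complexity of direct search itself under bounded errors, whether or not $\eta$ is known.

\subsection{Previous Work}

The approach of~\cite{DKRZ} has been developed for constrained problems in~\cite{CLL,PRSV}. In~\cite{CLL} the smallest stepsize is again tied to the lower-level tolerance. The expected complexity of reaching Goldstein stationarity by direct search with a stochastic oracle is studied in~\cite{PRS}, through the event that a random direction is well aligned with the Goldstein descent direction.

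For exact oracles, randomized methods reach Goldstein stationarity~\cite{Gol} in polynomially many calls, using gradients~\cite{ZLJSJ} or values~\cite{KS,LZJ}. Deterministic methods need $(1/\epsilon)^{\Omega(n)}$ calls~\cite{DY,Kor}, and a deterministic method with $(1+4L_F/\epsilon)^n$ evaluations per step, where $L_F$ is the Lipschitz constant of $F$, is given in~\cite{DY}. These lower bounds do not apply to randomized methods. Randomized smoothing has been applied to BO with inexact lower-level solutions in, e.g.,~\cite{KPWZS,MEKT}. It decreases a smoothed objective rather than the observed one, and its radius has to be matched with the oracle error.

Bounded errors are better understood for convex objectives. Simulated annealing tolerates errors of order $1/n$ times the target optimality gap~\cite{BLNR}, and lower bounds are obtained in~\cite{RL,SV} by using the error to hide a random direction. Smooth nonconvex objectives are treated in~\cite{JLGJ}. The closest antecedent of our upper bound is~\cite{ZLC}, where hitting times of Langevin dynamics are bounded by a restricted Cheeger constant that is stable under uniform perturbations. We use this principle, together with the comparison of weights of Holley and Stroock~\cite{HS} and an energy estimate of a kind that is standard in metastability~\cite{BdH}. Our lower bound uses the hidden direction technique of~\cite{RL,SV}. What is new is the staircase acceptance rule and the terraced hard instance, which produce matching exponents.

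Finally, the obstacle created by an unknown noise level is classical in ill-posed problems, where it is an impossibility result~\cite{Bak}. Here it is a matter of complexity, and we know of no earlier result quantifying it for Goldstein stationarity.

\subsection{Contributions}

The paper contains the following results.
\begin{itemize}
\item We give a direct-search scheme that does not use $\eta$. For any integer $1\le q\le n$, it reaches $(\delta,\epsilon)$-Goldstein stationarity when $\delta\epsilon$ exceeds $2q\eta$ by a fixed relative margin, using $(L_F/\epsilon)^{n/q+\OO(1)}$ calls per iteration for fixed $n$. A single output serves any finite list of such targets (Theorem~\ref{th:upper}).
\item We prove that the exponent $n/q$ cannot be improved when $\delta\epsilon<2(q+1)\eta$. The bound covers all randomized methods that never return a point worse than the initial one. It also covers all methods that return a much more accurate point when the oracle happens to be exact (Theorem~\ref{th:lower}). The optimal exponent therefore takes the values $n,n/2,n/3,\dots$, up to an additive absolute constant (Corollary~\ref{c:stair}).
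\item We show that, for polynomial methods, not knowing $\eta$ costs a factor of order at least $n^{1/4}$ in accuracy, and that $\sqrt{n\eta}$ is the exact order attainable (Corollaries~\ref{c:poly} and~\ref{c:price}).
\end{itemize}

\section{Background and Preliminaries}

The following assumptions, which are essentially those of~\cite[Section~3.1]{DKRZ}, are in force throughout.

\begin{assumption}\label{as:oracle}
The lower-level solution $y(x)$ is unique for every $x$. The oracle is a fixed Borel map $\tilde y$ with $\n{\tilde y(x)-y(x)}\le\varepsilon$ for every $x$.
\end{assumption}

\begin{assumption}\label{as:f}
The function $f$ is continuous, and $f(x,\cdot)$ is $L_f$-Lipschitz for every $x$.
\end{assumption}

\begin{assumption}\label{as:F}
The true objective is $L_F$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.
\end{assumption}

An instance has \emph{error at most $\eta$} if $L_f\varepsilon\le\eta$, and is \emph{exact} if $\varepsilon=0$. The observed objective $\tilde F(x):=f(x,\tilde y(x))$ then satisfies
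\begin{equation}\label{eq:noise}
|\tilde F(x)-F(x)|\le\eta\qquad\text{for all }x\in\R^n.
\end{equation}
A \emph{method} is a possibly randomized procedure that knows $f$, $x_0$, $L_F$ and $\Delta$, and learns about the lower level only by calling $\tilde y$. It is a \emph{descent method} if its output $\hat x$ always satisfies $\tilde F(\hat x)\le\tilde F(x_0)$. Every direct-search scheme with simple or sufficient decrease is a descent method, whatever its search and poll steps.

We write $B_\delta(x)$ for the closed Euclidean ball, $V_\delta$ for its volume, and $\clip(s)=\min\{1,\max\{0,s\}\}$. With $\partial F$ the Clarke subdifferential, the Goldstein subdifferential is the compact convex set
\[
\partial_\delta F(x)=\conv\bigcup_{u\in B_\delta(x)}\partial F(u).
\]
The point $x$ is $(\delta,\epsilon)$-Goldstein stationary, or \emph{$(\delta,\epsilon)$-stationary} for short, if this set contains a vector of norm at most $\epsilon$. The property is preserved when $\delta$ or $\epsilon$ increases. We use it through the following standard fact, which goes back to~\cite{Gol}.

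\begin{lemma}\label{l:dir}
Say that $F$ decreases at rate $\epsilon$ along a unit vector $d$ on a convex set $U$ if $F(u+sd)\le F(u)-\epsilon s$ whenever $s\ge0$ and $u,u+sd\in U$.
\begin{enumerate}
\item If $x$ is not $(\delta,\epsilon)$-stationary, then $F$ decreases at rate $\epsilon$ along some unit vector on $B_\delta(x)$.
\item If $F$ decreases at a rate $\epsilon'>\epsilon$ along some unit vector on an open convex set containing $B_\delta(x)$, then $x$ is not $(\delta,\epsilon)$-stationary.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\xi^*$ be the element of least norm of $\partial_\delta F(x)$, and let $d=-\xi^*/\n{\xi^*}$. Then $\xi^\top d\le-\n{\xi^*}<-\epsilon$ for all $\xi\in\partial_\delta F(x)$, and Lebourg's mean value theorem~\cite{Cla} gives the claim.

2. The Clarke derivative along the given vector $d$ is at most $-\epsilon'$ at every point of $B_\delta(x)$. Hence $\xi^\top d\le-\epsilon'$ for all $\xi\in\partial_\delta F(x)$.
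\end{proof}

The next proposition records what randomized smoothing achieves when its radius can be tuned to $\eta$. It is a routine variant of the analysis in~\cite{LZJ}, included only as a term of comparison.

\begin{proposition}\label{p:smooth}
Let $\delta>0$ and $0<\epsilon\le L_F$. There is a method with $\OO(n^{5/2}L_F^3(\Delta+L_F\delta)/(\delta\epsilon^4))$ calls that returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ whenever $\delta\epsilon\ge2\sqrt n\,\eta$.
\end{proposition}
\begin{proof}
Let $F_\delta(x)$ be the average of $F$ over $B_\delta(x)$, and let $w$ be uniform on the unit sphere. By~\cite{LZJ}, $\nabla F_\delta(x)\in\partial_\delta F(x)$, the map $\nabla F_\delta$ is $c_0\sqrt nL_F/\delta$-Lipschitz for an absolute constant $c_0$, and
\[
\nabla F_\delta(x)=\mathbb E\Big[\frac n{2\delta}\big(F(x+\delta w)-F(x-\delta w)\big)w\Big].
\]
Replacing $F$ by $\tilde F$ inside the brackets gives an estimator of norm at most $2nL_F$. Its bias has norm at most $(n\eta/\delta)\mathbb E|w_1|\le\sqrt n\,\eta/\delta\le\epsilon/2$. Take $N$ stochastic gradient steps with stepsize $\gamma$, and let $\hat x$ be uniform among $x_0,\dots,x_{N-1}$. The descent lemma gives
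\[
\mathbb E\n{\nabla F_\delta(\hat x)}^2\le\frac{2(\Delta+L_F\delta)}{\gamma N}+\frac{\epsilon^2}4+\frac{4c_0\gamma n^{5/2}L_F^3}{\delta}.
\]
Choose $\gamma$ and then $N$ so that the last and first terms are at most $\epsilon^2/24$, and apply Markov's inequality.
\end{proof}

Thus $\delta=\epsilon=\sqrt2\,n^{1/4}\sqrt\eta$ is attainable at polynomial cost when $\eta$ is known.

\subsection{Algorithm}

Fix a margin $\sigma\in(0,1)$. A \emph{target} is a triple $T=(\delta,\epsilon,q)$ with $\delta>0$, $0<\epsilon\le L_F$ and $q\in\{1,\dots,n\}$. To a target we associate the parameters
\begin{equation}\label{eq:par}
\begin{aligned}
&H=\frac{\delta\epsilon}{q},\qquad \rho=\frac{\sigma H}{3},\qquad r=\frac{\rho}{2L_F},\qquad R=\frac\delta r=\frac{6qL_F}{\sigma\epsilon},\qquad \Lambda=(100R)^{(n+3)/q},\\
&\alpha=\frac r{\ln\Lambda},\qquad \Gamma=1100\,n\Big(\frac\delta\alpha\Big)^2,\qquad m=\lceil n\Gamma\Lambda\ln(4R)\rceil .
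\end{aligned}
\end{equation}
We write $\rho_T$ and $m_T$ when the target must be specified. None of these quantities involves $\eta$. Note that $\alpha\le r\le\delta$ and that, with an absolute implied constant,
\begin{equation}\label{eq:m}
m=\OO\left(n^4\Big(\frac{L_F}{\sigma\epsilon}\Big)^2\ln^3(100R)\,\Big(\frac{600\,qL_F}{\sigma\epsilon}\Big)^{(n+3)/q}\right).
\end{equation}

Objective values are rounded by the staircase function
\[
\psi(s)=\sum_{j=1}^q\clip\Big(\frac{s-jH+2\rho}{\rho}\Big).
\]
Its ramps $[jH-2\rho,jH-\rho]$ are disjoint, so $\psi$ is nondecreasing and $1/\rho$-Lipschitz. Moreover,
\begin{equation}\label{eq:psi}
\psi(s)=0\ \text{ for }s\le H-2\rho,\qquad \psi(s)=q\ \text{ for }s\ge\delta\epsilon-\rho,\qquad \psi(s+H)\le\psi(s)+1,
\end{equation}
where the last property follows by shifting the index of summation. Given the current iterate $x$, we define a penalized value and a weight by
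\begin{equation}\label{eq:weight}
\tilde P(u)=\tilde F(u)-\tilde F(x)+\epsilon\n{u-x},\qquad \tilde\pi(u)=\Lambda^{-\psi(\tilde P(u))}.
\end{equation}
Algorithm~\ref{alg:walk} is the Metropolis walk for this weight. Algorithm~\ref{alg:ds} uses it as the search step of a direct-search scheme. No poll step is needed.

\begin{algorithm}[ht]
\caption{Staircase walk at $x$ for a target $T$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE Draw $w_0$ uniformly in $B_r(x)$.
\FOR{$j=0,\dots,m-1$}
\STATE Draw $u$ uniformly in $B_\alpha(w_j)$.
\STATE Set $w_{j+1}=u$ with probability $\min\{1,\tilde\pi(u)/\tilde\pi(w_j)\}$, and $w_{j+1}=w_j$ otherwise.
\ENDFOR
\STATE Return $\{w_0,\dots,w_m\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Direct search for BO with unknown lower-level accuracy}\label{alg:ds}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $x_0$, a finite set $\mathcal T$ of targets, $\sigma\in(0,1)$ and a failure probability $\beta\in(0,1)$.
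\FOR{$k=0,1,2,\dots$}
\STATE For each $T\in\mathcal T$, let $S_k^T$ be the union of the outputs of $I_k=\lceil\log_2((k+1)(k+2)/\beta)\rceil$ independent runs of Algorithm~\ref{alg:walk} at $x_k$.
\IF{$\tilde F(u)<\tilde F(x_k)-\rho_T$ for some $T\in\mathcal T$ and $u\in S_k^T$}
\STATE Set $x_{k+1}=u$ (successful iteration).
\ELSE
\STATE Return $\hat x=x_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rounding has the following purpose. If $2\eta<H$, the oracle error moves a point by at most one stair, which slows the walk by at most a factor $\Lambda$. On the other hand, to leave $B_\delta(x)$ without a sufficient decrease the walk must climb all $q$ stairs. This is penalized by $\Lambda^q$, which outweighs the volume ratio $R^n$ between the large ball and the starting one.

\section{Sufficient decrease condition: upper bounds}

We first analyze a single walk, and then the complete scheme. A target is called \emph{admissible} for an instance with error at most $\eta$ if
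\begin{equation}\label{eq:adm}
2q\eta\le(1-\sigma)\delta\epsilon,\qquad\text{or equivalently}\qquad 2\eta\le H-3\rho .
\end{equation}
The algorithm does not know which of its targets are admissible.

\subsection{The search step}

In this subsection we fix an admissible target and a point $x$ that is not $(\delta,\epsilon)$-stationary. We put $\Omega=B_\delta(x)$ and let $d$ be the unit vector given by Lemma~\ref{l:dir}. We compare $\tilde\pi$ with the weight
\[
\pi(u)=\Lambda^{-\psi(P(u))},\qquad P(u)=F(u)+\eta-\tilde F(x)+\epsilon\n{u-x}.
\]

\begin{lemma}\label{l:weights}
The following properties hold.
\begin{enumerate}
\item $\pi\le\tilde\pi\le\min\{1,\Lambda\pi\}$ on $\R^n$.
\item $\pi=\tilde\pi=1$ on $B_r(x)$.
\item $\ln\pi$ is $1/\alpha$-Lipschitz.
\item $\pi(u+sd)\ge\pi(u)$ whenever $s\ge0$ and $u,u+sd\in\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:noise} and~\eqref{eq:adm} we have $\tilde P\le P\le\tilde P+H$. Point 1 then follows from~\eqref{eq:psi} and $\psi\ge0$. The function $P$ is $2L_F$-Lipschitz and $P(x)\le2\eta$. Hence $\tilde P\le P\le2\eta+\rho\le H-2\rho$ on $B_r(x)$, which gives point 2. The Lipschitz constant of $\ln\pi$ is at most $2L_F\ln\Lambda/\rho=1/\alpha$. Finally, along $d$ in $\Omega$ the function $F$ decreases at rate $\epsilon$, while the penalty grows at rate at most $\epsilon$. So $P$ does not increase, which gives point 4.
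\end{proof}

Let $K$ be the transition operator of the walk on $\R^n$, and let $\langle\varphi,\varphi'\rangle=\int\varphi\varphi'\tilde\pi\,du$. The walk is reversible for $\tilde\pi$, so $K$ is self-adjoint for this inner product. Its Dirichlet form is
\[
\EE(\varphi):=\langle\varphi,\varphi-K\varphi\rangle=\frac12\int E_\varphi(u)\,du,
\]
where
\[
E_\varphi(u)=\frac1{V_\alpha}\int_{B_\alpha(u)}(\varphi(u)-\varphi(w))^2\min\{\tilde\pi(u),\tilde\pi(w)\}\,dw .
\]
The next lemma turns nonstationarity into a Poincar\'e inequality. Its left side has the weight $\pi$ and its right side the weight $\tilde\pi$, so that no factor $\Lambda$ appears.

\begin{lemma}\label{l:poincare}
Every square integrable $\varphi$ vanishing outside $\Omega$ satisfies
\begin{equation}\label{eq:poincare}
\int\varphi^2\pi\,du\le\Gamma\,\EE(\varphi).
\end{equation}
\end{lemma}
\begin{proof}
Let $h=\alpha/(2\sqrt n)$ and $J=\lfloor2\delta/h\rfloor+1\le5\sqrt n\,\delta/\alpha$. For $u\in\Omega$ put $u_j=u+jhd$, and let $J(u)\le J$ be the first index with $u_j\notin\Omega$. Then $\varphi(u)=\sum_{j<J(u)}(\varphi(u_j)-\varphi(u_{j+1}))$, and $\pi(u)\le\pi(u_j)$ for $j<J(u)$ by point 4 of Lemma~\ref{l:weights}. The Cauchy--Schwarz inequality gives
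\[
\varphi(u)^2\pi(u)\le J\sum_{j=0}^{J-1}\big(\varphi(u_j)-\varphi(u_j+hd)\big)^2\pi(u_j).
\]
Integrating and using the translation invariance of Lebesgue measure, we get
\begin{equation}\label{eq:shift}
\int\varphi^2\pi\,du\le J^2\int_{\R^n}\big(\varphi(u)-\varphi(u+hd)\big)^2\pi(u)\,du .
\end{equation}

Now fix $u\in\R^n$, and let $u'=u+hd$ and $W=B_\alpha(u)\cap B_\alpha(u')$. Each line parallel to $d$ meets $B_\alpha(u)\setminus W$ in a set of length at most $h$. The ratio between the volumes of the unit balls of $\R^{n-1}$ and $\R^n$ is at most $\sqrt n$. Hence $W$ has volume at least $(1-h\sqrt n/\alpha)V_\alpha=V_\alpha/2$.

For $w\in W$, the points $u'$ and $w$ lie within distance $\alpha$ of $u$. Points 1 and 3 of Lemma~\ref{l:weights} then give $\pi(u)\le e\min\{\tilde\pi(u),\tilde\pi(u'),\tilde\pi(w)\}$. We multiply this by
\[
(\varphi(u)-\varphi(u'))^2\le2(\varphi(u)-\varphi(w))^2+2(\varphi(u')-\varphi(w))^2
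\]
and average over $w\in W$, obtaining
\[
(\varphi(u)-\varphi(u'))^2\pi(u)\le4e\big(E_\varphi(u)+E_\varphi(u')\big).
\]
The right side of~\eqref{eq:shift} is therefore at most $16eJ^2\EE(\varphi)$, and $16eJ^2\le\Gamma$.
\end{proof}

We apply this inequality twice, to control when the walk leaves $\Omega$ and where it does so.

\begin{lemma}\label{l:walk}
With probability at least $1/2$, the output of Algorithm~\ref{alg:walk} contains a point $u$ with $\tilde F(u)<\tilde F(x)-\rho$.
\end{lemma}
\begin{proof}
\emph{Exit time.} Consider the self-adjoint operator $K_\Omega\varphi=\one_\Omega K\varphi$ on the square integrable functions vanishing outside $\Omega$. For such functions, $\tilde\pi\le\Lambda\pi$ and~\eqref{eq:poincare} give $\langle\varphi,\varphi\rangle\le\Gamma\Lambda\,\EE(|\varphi|)$. Hence
\[
|\langle\varphi,K_\Omega\varphi\rangle|\le\langle|\varphi|,K|\varphi|\rangle=\langle\varphi,\varphi\rangle-\EE(|\varphi|)\le\Big(1-\frac1{\Gamma\Lambda}\Big)\langle\varphi,\varphi\rangle ,
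\]
so $K_\Omega$ has norm at most $1-1/(\Gamma\Lambda)$. Since $\tilde\pi=1$ on $B_r(x)$ and $\tilde\pi\le1$ everywhere,
\begin{equation}\label{eq:time}
\mathbb P(w_0,\dots,w_m\in\Omega)=\frac{\langle\one_{B_r(x)},K_\Omega^m\one_\Omega\rangle}{V_r}\le\sqrt{\frac{V_\delta}{V_r}}\;e^{-m/(\Gamma\Lambda)}\le\frac{R^{n/2}}{(4R)^n}\le\frac14 .
\end{equation}

\emph{Exit point.} Let
\[
A=\{u:\ \delta<\n{u-x}\le2\delta,\ \ \tilde F(u)\ge\tilde F(x)-\rho\}.
\]
On $A$ we have $\tilde P\ge\delta\epsilon-\rho$, and so $\tilde\pi=\Lambda^{-q}$ by~\eqref{eq:psi}. For $u\in\Omega$, let $\varphi(u)$ be the probability that the walk, started at $u$ and continued indefinitely, first leaves $\Omega$ at a point of $A$. Put $\varphi=0$ outside $\Omega$. Conditioning on the first step gives $\varphi-K\varphi=K\one_A$ on $\Omega$. As $0\le\varphi\le1$, it follows that
\[
\EE(\varphi)=\langle\varphi,K\one_A\rangle=\langle K\varphi,\one_A\rangle\le\Lambda^{-q}V_{2\delta}.
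\]
By Jensen's inequality, point 2 of Lemma~\ref{l:weights} and~\eqref{eq:poincare},
\[
\big(\mathbb E\,\varphi(w_0)\big)^2\le\frac1{V_r}\int\varphi^2\pi\,du\le\Gamma\Lambda^{-q}(2R)^n=\frac{\Gamma}{50^n(100R)^3}.
\]
Since $\ln^2(100R)\le100R$, we have $\Gamma\le1100\,n(n+3)^2R^2\cdot100R$. The last fraction is thus at most $0.11\,n(n+3)^2\,50^{-n}\le1/16$. So the walk first leaves $\Omega$ at a point of $A$ with probability at most $1/4$.

Together with~\eqref{eq:time}, this shows that with probability at least $1/2$ the walk leaves $\Omega$ within $m$ steps, and its first point $u$ outside $\Omega$ is not in $A$. Since $\delta<\n{u-x}\le\delta+\alpha\le2\delta$, this point satisfies $\tilde F(u)<\tilde F(x)-\rho$.
\end{proof}

\subsection{Complexity bounds}

The guarantee for the complete scheme now follows from the sufficient decrease condition.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:oracle}--\ref{as:F} hold with error at most $\eta$, and let $\bar k=1+(\Delta+2\eta)/\min_{T\in\mathcal T}\rho_T$.
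\begin{enumerate}
\item Algorithm~\ref{alg:ds} is a descent method. It stops after at most $\bar k$ iterations and
\[
1+\bar k\,\Big\lceil\log_2\frac{\bar k(\bar k+1)}\beta\Big\rceil\sum_{T\in\mathcal T}(m_T+1)
\]
oracle calls, where $m_T$ satisfies~\eqref{eq:m}.
\item With probability at least $1-\beta$, its output is $(\delta,\epsilon)$-stationary simultaneously for all targets $(\delta,\epsilon,q)\in\mathcal T$ such that $2q\eta\le(1-\sigma)\delta\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Each successful iteration lowers $\tilde F$ by more than $\min_T\rho_T$, and $\tilde F(x_0)-\inf\tilde F\le\Delta+2\eta$. Each walk for the target $T$ makes $m_T+1$ calls.

2. Condition on the history up to the start of iteration $k$, and suppose that $x_k$ is not stationary for some admissible target. By Lemma~\ref{l:walk}, applied to the $I_k$ walks for that target, the algorithm stops at this iteration with probability at most $2^{-I_k}\le\beta/((k+1)(k+2))$. These bounds sum to $\beta$ over $k\ge0$.
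\end{proof}

Inadmissible targets add to the cost, but do not harm the guarantee for the admissible ones. This is what makes it possible to adapt to $\eta$.

\begin{corollary}\label{c:poly}
Let $0<\tau\le L_F$. Run Algorithm~\ref{alg:ds} with $\sigma=1/2$ and the targets $(2^i\tau,2^i\tau,n)$, for all integers $i\ge0$ with $2^i\tau\le L_F$. The number of calls is polynomial in $n$, $L_F/\tau$, $(\Delta+\eta)/\tau^2$ and $\ln(1/\beta)$. With probability at least $1-\beta$, the output is $(\zeta,\zeta)$-stationary for
\[
\zeta=\max\{\tau,\,4\sqrt{n\eta}\}.
\]
\end{corollary}
\begin{proof}
For $q=n$ the exponent $(n+3)/q$ in~\eqref{eq:m} is at most $4$, which gives the bound on the calls. Let $i\ge0$ be the least integer with $2^i\tau\ge2\sqrt{n\eta}$, so that $2^i\tau\le\zeta$. If $2^i\tau\le L_F$, the corresponding target is admissible and Theorem~\ref{th:upper} applies. Otherwise $\zeta>L_F$, and every point is $(\zeta,\zeta)$-stationary.
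\end{proof}

\section{Simple decrease condition: lower bounds}

We now show that the exponent $n/q$ is necessary even if only simple decrease is required, and even if decrease is replaced by accuracy on exact instances. Throughout this section $n\ge3$, $q\ge1$ is an integer, $\sigma\in(0,1]$, and the positive parameters satisfy
\begin{equation}\label{eq:lbpar}
2(q+1)\eta\ge(1+\sigma)\delta\epsilon,\qquad \Delta\ge2\delta\epsilon,\qquad \delta_0\ge\frac{\delta\epsilon}{L_F},\qquad \epsilon_0=\frac{\sigma\epsilon}{32}.
\end{equation}
We also set
\[
b=\Big(\frac{\sigma^2\delta}{600\,q\,\delta_0}\Big)^{1/q}.
\]

\subsection{Hard objectives}

Assume in this subsection that $b\ge1$. Let
\[
s=\frac\sigma8,\qquad \bar\delta=(1+s)\delta,\qquad \bar\epsilon=(1+2s)\epsilon,\qquad h=\frac{\bar\delta\bar\epsilon}{q+1},\qquad r_j=3\delta_0b^j\quad(0\le j\le q).
\]
The following relations are immediate from these definitions and $b\ge1$:
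\begin{equation}\label{eq:rel}
\bar\epsilon\le\tfrac54\epsilon,\qquad \bar\delta\bar\epsilon\le(1+4s)\delta\epsilon\le\tfrac32\delta\epsilon,\qquad r_q\le\frac{s^2\delta}{3q},\qquad \delta_0<s\delta,\qquad \frac{L_F}\epsilon\ge\frac{600}{\sigma^2}.
\end{equation}
Write $x=(t,p)\in\R\times\R^{n-1}$, take $x_0=0$, and define
\[
a(t)=\clip\Big(1-\frac t{\bar\delta}\Big),\qquad D(\varrho)=\sum_{j=0}^{q-1}\clip\Big(2-\frac\varrho{r_j}\Big),\qquad C(t,p)=2\epsilon_0(|t|+\n p).
\]
The depth profile $D$ consists of $q$ terraces with geometrically increasing radii. It is nonincreasing and $q/r_0$-Lipschitz, takes values in $[0,q]$, and satisfies
\begin{equation}\label{eq:D}
D(\varrho)=q\ \text{ for }\varrho\le r_0,\qquad D(\varrho)=0\ \text{ for }\varrho\ge2r_{q-1},\qquad D(\varrho/b)\le D(\varrho)+1 .
\end{equation}
The last property follows, as in~\eqref{eq:psi}, by shifting the index. For a unit vector $v\in\R^{n-1}$ let $p_v=p-(v^\top p)v$. The objectives are
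\begin{align*}
F_0(t,p)&=\bar\epsilon\max\{-t,0\}+h\,a(t)\big(q-D(\n p)\big)+\frac h2+C(t,p),\\
F_v(t,p)&=\bar\epsilon\max\{\bar\delta-t,0\}-h\,a\Big(t-\frac{v^\top p}s\Big)D(\n{p_v})+C(t,p).
\end{align*}
The graph of $F_0$ is a slope descending as $t$ grows to $\bar\delta$, cut by a narrow groove along the $t$-axis that drains back to the origin. In $F_v$ the groove also extends in the hidden direction $v$, in such a way that the function decreases along $(1,sv)$ on a whole half-space.

\begin{lemma}\label{l:class}
The functions $F_0$ and $F_v$ satisfy Assumption~\ref{as:F}, and are bounded below by $-2\delta\epsilon$.
\end{lemma}
\begin{proof}
We use $qh\le\bar\delta\bar\epsilon$ and bound the Lipschitz constant of each term separately. For both functions the sum is at most
\[
\bar\epsilon+\frac{2\bar\epsilon}s+4\epsilon_0+\frac{\bar\delta\bar\epsilon}{r_0}\le\frac{24\,\epsilon}\sigma+\frac{\delta\epsilon}{2\delta_0}\le L_F,
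\]
by~\eqref{eq:lbpar} and~\eqref{eq:rel}. Furthermore $F_0\ge F_0(0)=h/2$, while $F_v(0)=h$ and $F_v\ge-qh$. It remains to note that $(q+1)h\le2\delta\epsilon\le\Delta$.
\end{proof}

The next lemma says that no output is acceptable for both $F_0$ and $F_v$.

\begin{lemma}\label{l:trap}
Suppose that $F_0(\hat x)\le F_0(0)$, or that $\hat x$ is $(\delta_0,\epsilon_0)$-stationary for $F_0$. Then, for every unit vector $v$, the point $\hat x$ is not $(\delta,\epsilon)$-stationary for $F_v$.
\end{lemma}
\begin{proof}
Write $\hat x=(\hat t,\hat p)$. We first show that $\hat t\le\delta_0$. The origin is the unique minimizer of $F_0$, so in the first case $\hat x=0$. Suppose then that $\hat x$ is $(\delta_0,\epsilon_0)$-stationary for $F_0$.

Assume that $\n{\hat p}\ge2\delta_0$, and let $\nu=\hat p/\n{\hat p}$. On $B_{\delta_0}(\hat x)$ we have $p\ne0$, and the angle between $p$ and $\nu$ is at most $\pi/6$. So this ball lies in the open convex set $\{\nu^\top p>\frac34\n p\}$. There $\n p$ decreases at rate $3/4$ along $(0,-\nu)$. Since $D$ is nonincreasing, $F_0$ decreases at rate $\frac32\epsilon_0$, contradicting Lemma~\ref{l:dir}. Hence $\n{\hat p}<2\delta_0$.

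If now $\hat t>\delta_0$, the ball $B_{\delta_0}(\hat x)$ lies in $\{t>0,\ \n p<r_0\}$. On this set $F_0=h/2+2\epsilon_0(t+\n p)$, which decreases at rate $2\epsilon_0$ along $(-1,0)$. This again contradicts Lemma~\ref{l:dir}, so $\hat t\le\delta_0$.

Since $\delta_0<s\delta$, the ball $B_\delta(\hat x)$ lies in the half-space $\{t<\bar\delta\}$. A translation by $\theta(1,sv)$, with $\theta\ge0$, changes neither $t-v^\top p/s$ nor $p_v$. Within the half-space it lowers the first term of $F_v$ by $\bar\epsilon\theta$, and raises $C$ by at most $4\epsilon_0\theta=s\epsilon\theta$. Thus $F_v$ decreases along the corresponding unit vector at rate $(1+s)\epsilon/\sqrt{1+s^2}>\epsilon$, and Lemma~\ref{l:dir} concludes the proof.
\end{proof}

Nevertheless, a single call can rarely tell the two objectives apart.

\begin{lemma}\label{l:hide}
Let $v$ be uniform on the unit sphere of $\R^{n-1}$. For every fixed $x$,
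\[
\mathbb P\big(|F_0(x)-F_v(x)|>\eta\big)\le b^{-(n-2)}.
\]
\end{lemma}
\begin{proof}
We claim that $|F_0(x)-F_v(x)|\le\eta$ whenever $\n{p_v}\ge\n p/b$. Put $D_0=D(\n p)$, $D_v=D(\n{p_v})$ and $t'=t-v^\top p/s$. From the identity $\bar\epsilon\max\{\bar\delta-t,0\}=\bar\epsilon\max\{-t,0\}+(q+1)h\,a(t)$ we get
\[
F_0(x)-F_v(x)=h\Big[\frac12-a(t)(1+D_0-D_v)\Big]+h\big(a(t')-a(t)\big)D_v .
\]
As $\n p/b\le\n{p_v}\le\n p$, property~\eqref{eq:D} gives $0\le D_v-D_0\le1$. The first term is therefore at most $h/2$ in absolute value. The second term vanishes unless $\n{p_v}<2r_{q-1}$, in which case $\n p<2r_q$. Its absolute value is thus at most
\[
qh\,\frac{2r_q}{s\bar\delta}\le\frac{2\bar\epsilon r_q}{s}\le\frac{s\delta\epsilon}q .
\]
The claim follows, because~\eqref{eq:lbpar} and~\eqref{eq:rel} give
\[
\eta-\frac h2\ge\frac{(1+8s)-(1+4s)}{2(q+1)}\,\delta\epsilon\ge\frac{s\delta\epsilon}q .
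\]

If $p=0$ there is nothing more to prove. Otherwise $X=\n{p_v}^2/\n p^2$ has the Beta distribution with parameters $\mu=(n-2)/2$ and $1/2$. For $0<\theta\le1$,
\[
\int_0^\theta\frac{\xi^{\mu-1}}{\sqrt{1-\xi}}\,d\xi=\theta^\mu\int_0^1\frac{\xi^{\mu-1}}{\sqrt{1-\theta\xi}}\,d\xi\le\theta^\mu\int_0^1\frac{\xi^{\mu-1}}{\sqrt{1-\xi}}\,d\xi ,
\]
that is, $\mathbb P(X<\theta)\le\theta^\mu$. We take $\theta=b^{-2}$.
\end{proof}

\subsection{Complexity bounds}

It remains to realize these objectives as bilevel problems and to compare the runs of a method on them.

\begin{theorem}\label{th:lower}
Let~\eqref{eq:lbpar} hold. Consider a method that makes at most $N\ge1$ calls on instances with error at most $\eta$, and has the following two properties.
\begin{enumerate}
\item On every instance with error at most $\eta$, its output is $(\delta,\epsilon)$-stationary with probability at least $2/3$.
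\item On every exact instance, with probability at least $2/3$, its output $\hat x$ satisfies $F(\hat x)\le F(x_0)$ or is $(\delta_0,\epsilon_0)$-stationary.
\end{enumerate}
Then
\[
N\ge\frac13\Big(\frac{\sigma^2\delta}{600\,q\,\delta_0}\Big)^{(n-2)/q}.
\]
In particular, every descent method with property 1 has $N\ge\frac13\big(\sigma^2L_F/(600\,q\,\epsilon)\big)^{(n-2)/q}$.
\end{theorem}
\begin{proof}
The bound is trivial for $b<1$, so let $b\ge1$. For $G=F_0$ or $G=F_v$, consider problem~\eqref{eq:pb} with
\[
Z=\R,\qquad g(x,z)=(z-G(x))^2,\qquad f(x,y)=\max\{y,-2\delta\epsilon\}.
\]
Here $L_f=1$ and $y(x)=G(x)$, and the true objective is $G$ by Lemma~\ref{l:class}. The data known to the method do not depend on $G$. For $F_0$ we use the exact oracle. For $F_v$ we let $\tilde y(x)$ be the projection of $F_0(x)$ onto $[F_v(x)-\eta,F_v(x)+\eta]$. This is a continuous oracle with error at most $\eta$, and it returns $F_0(x)$ whenever $|F_0(x)-F_v(x)|\le\eta$.

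Draw $v$ uniformly and independently of the random seed of the method, and run the method on both instances with the same seed. The points queried in the run on $F_0$ are independent of $v$. By Lemma~\ref{l:hide}, with probability at least $1-Nb^{-(n-2)}$ the two oracles agree at all of them. In that case the two runs coincide, by induction on the calls.

By property 2 and Lemma~\ref{l:trap}, the run on $F_v$ thus returns a point that is not $(\delta,\epsilon)$-stationary with probability at least $2/3-Nb^{-(n-2)}$. By property 1, averaged over $v$, this probability is at most $1/3$. Hence $N\ge b^{n-2}/3$. A descent method has property 2 for every $\delta_0$, and the last claim follows by taking $\delta_0=\delta\epsilon/L_F$.
\end{proof}

\begin{remark}
For a direct-search scheme the proof gives more. For some $v$, with probability at least $1-Nb^{-(n-2)}$, no iteration is successful during the first $N$ calls, although $x_0$ is not $(\delta,\epsilon)$-stationary. The bound therefore also applies to the first time at which an iterate is stationary. This includes the directional and mesh based schemes of~\cite{DKRZ}, with any search step and any deterministic or random directions.
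\end{remark}

\section{Matching the bounds}

We first fix the dimension and let the accuracy go to zero, with $\delta=\epsilon$ proportional to $\sqrt\eta$ as in~\cite{DKRZ}.

\begin{corollary}\label{c:stair}
Fix $n\ge3$, $L_F,\Delta>0$, an integer $1\le q\le n$ and a ratio $\lambda\in(2q,2q+2)$. Consider the methods that return an $(\epsilon,\epsilon)$-stationary point with probability at least $2/3$ on every instance with error at most $\epsilon^2/\lambda$. Let $N(\epsilon)$ be the least worst-case number of calls on these instances, under either one of the following additional requirements:
\begin{enumerate}
\item the method is a descent method;
\item on exact instances, the output is $(\epsilon^2,\epsilon^2)$-stationary with probability at least $2/3$.
\end{enumerate}
There are $c_1,c_2>0$, independent of $\epsilon$, such that for all small enough $\epsilon$
\[
c_1\,(1/\epsilon)^{n/q-2}\le N(\epsilon)\le c_2\,(1/\epsilon)^{n/q+12}.
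\]
The upper bound is attained by one method that meets both requirements.
\end{corollary}
\begin{proof}
Choose $\sigma\in(0,1)$ with $2q\le(1-\sigma)\lambda$ and $(1+\sigma)\lambda\le2(q+1)$. For the lower bound, apply Theorem~\ref{th:lower} with $\delta=\epsilon$, $\eta=\epsilon^2/\lambda$ and $\delta_0=\epsilon^2\max\{1,1/L_F\}$. For small $\epsilon$ we have $\epsilon^2\le\epsilon_0$ and $2\epsilon^2\le\Delta$, so its hypotheses hold under either requirement.

For the upper bound, apply Theorem~\ref{th:upper} with $\beta=1/3$ and the two targets $(\epsilon,\epsilon,q)$ and $(\epsilon^2,\epsilon^2,n)$. The first is admissible on all the instances considered, and the second on the exact ones. There are $\OO(\epsilon^{-4})$ iterations. By~\eqref{eq:m}, up to logarithmic factors, the walks have lengths $\OO(\epsilon^{-n/q-5})$ and $\OO(\epsilon^{-8})$ respectively. Since $n/q\ge1$, the total is $\OO(\epsilon^{-n/q-11})$ up to logarithmic factors.
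\end{proof}

Up to the additive constant in the exponent, exhaustive polling is thus optimal for $2<\lambda<4$. Its square root is the optimal cost for $4<\lambda<6$, its cube root for $6<\lambda<8$, and so on. Improving the oracle within one of these intervals does not change the leading term of the exponent.

We next let the dimension grow, and show that Corollary~\ref{c:poly} is optimal up to a constant factor.

\begin{corollary}\label{c:price}
Let $L_F=\Delta=1$ and $\omega(n)\ge1$. Consider a method that receives $n$ and a tolerance $\tau\in(0,1)$, but no information on the oracle error. Suppose that, for every $\eta\in[0,1]$ and every instance with error at most $\eta$, its output is $(\zeta,\zeta)$-stationary with probability at least $2/3$, where
\[
\zeta=\max\{\tau,\,\omega(n)\sqrt\eta\}.
\]
If its number of calls on these instances is bounded by a polynomial in $n$ and $1/\tau$, then $\omega(n)=\Omega(\sqrt n)$. If $\omega(n)=\OO(n^{1/4})$, then it needs $n^{\Omega(\sqrt n)}$ calls for some $\tau$ with $1/\tau=\OO(n^3)$.
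\end{corollary}
\begin{proof}
Let $n\ge3$ and $q=\lceil\omega(n)^2\rceil$, and set
\[
\sigma=1,\qquad \delta=\epsilon=\frac1{600\,qn},\qquad \eta=\frac{\epsilon^2}{\omega(n)^2},\qquad \tau=\delta_0=\epsilon^2 .
\]
Then~\eqref{eq:lbpar} holds and $\tau\le\epsilon_0$. The guarantee at error $\eta$ is property 1 of Theorem~\ref{th:lower}, and the guarantee at error $0$ implies property 2. The method therefore needs at least $\frac13n^{(n-2)/q}$ calls, while $1/\tau=(600\,qn)^2$. This proves the second claim. For the first, if $q\le n$ then $1/\tau=\OO(n^4)$, and a polynomial bound on the calls forces $(n-2)/q=\OO(1)$. Hence $q=\Omega(n)$ in every case, and $\omega(n)^2\ge q/2$.
\end{proof}

In particular, the accuracy that Proposition~\ref{p:smooth} delivers at polynomial cost when $\eta$ is known requires $n^{\Omega(\sqrt n)}$ calls when it is not.

\section{Conclusion}

We have determined, up to an additive absolute constant in the exponent, the oracle complexity of Goldstein stationarity for descent methods with an inexact lower level. The same law holds for methods that must tolerate an error while also profiting from an exact oracle. The exponent is $n/q$, where $q$ counts how many times the width $2\eta$ of the error band fits into the decrease $\delta\epsilon$. At polynomial cost, the stepsize threshold of~\cite{DKRZ} can be replaced by a rule that ignores the lower-level accuracy, and the optimal accuracy is then of order $\sqrt{n\eta}$.

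Some questions remain open. Our bounds do not determine the exponent exactly at the jumps. For instance, at the ratio $\delta\epsilon=8\eta$ of~\cite[Corollary~3.1]{DKRZ} they place its leading term between $n/4$ and $n/3$. The upper bound uses that $\tilde y$ is a fixed map, so it does not cover warm-started solvers whose answers depend on earlier calls. Finally, the parameters in~\eqref{eq:par} were chosen for the proofs, and the scheme has not been tested numerically.

\end{document}
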